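\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,mathtools,enumitem,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sph}{\mathbb S}
\newcommand{\Ex}{\mathbb E}
\newcommand{\at}{\mathfrak a}
\newcommand{\eps}{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\avg}{avg}

\title[Exact Besov Approximation Orders]
{Exact Approximation Orders for Shallow $\mathrm{ReLU}^k$ Neural Networks
on Critical Besov Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
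\keywords{Critical Besov spaces, shallow neural networks, nonlinear
approximation, saturation, coefficient budget}
\subjclass[2020]{41A25, 41A46, 46E35}

\begin{document}
\begin{abstract}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain. We find the
exact order, logarithms included, of the $H^m$ error with which shallow
$\mathrm{ReLU}^k$ networks of width $n$ approximate the unit ball of
$B^{k+d/p}_{p,q}(\Omega)$, $0<p,q\le1$. For $d\ge3$, Wang recently found the
algebraic exponent, which changes form at an index $p_\ast$, and left
logarithmic gaps for $p\ge p_\ast$. We show that no logarithm occurs for
$p>p_\ast$ and that the factor $(\log n)^{(1/p_\ast-1/q)_+}$ is necessary at
$p=p_\ast$. The plane behaves differently: there this factor is present for
every $p\le p_\ast$. The upper bounds use a fixed $\ell^1$ budget for the outer
coefficients, and the lower bounds allow arbitrary coefficients. We also
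determine the joint dependence on width and budget away from the critical
line, apart from the logarithm on one supercritical segment. The lower bounds
come from test functions whose Radon transforms vanish at nearby neurons,
together with a polynomial bound for the weights that requires no separation
of the neurons.
\end{abstract}
\maketitle

\section{Introduction and main result}

When a shallow network serves as the trial class of a PDE solver, no training
procedure can improve on the best approximation available at the given width
and coefficient size. Localized features of solutions are naturally measured
in Besov spaces with a small integrability index. One would therefore like to
know the best network error on these spaces exactly.

Li and Wang \cite{LW} proved that $B^{k+d/p}_{p,q}(\Omega)$, $0<p,q\le1$,
embeds in the $\mathrm{ReLU}^k$ variation space and that less smoothness does
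not suffice. Wang \cite{Wang} then determined, for $d\ge3$ and $p<1$, the
algebraic approximation exponent of this critical class under a fixed
coefficient budget. That work leaves open the logarithmic factors in two of its
three regimes. It does not cover the plane, and its lower bound in the third
regime depends on the budget. It also raises the questions of higher smoothness
and of lower smoothness with a growing budget. We close the logarithmic gaps,
settle the planar case, and remove the budget from the lower bounds. The same
proofs treat the neighboring smoothness regimes.

\subsection{Notation and statement of the main result}

Let $d\ge2$, let $\Omega\subset\R^d$ be a bounded Lipschitz domain, and let
$k\ge1$ and $0\le m\le k$ be integers. Put $\sigma_k(t)=(t)_+^k$ and fix
$c_\Omega\ge1+\sup_\Omega|x|$. Besov spaces on $\Omega$ are restrictions of the
Littlewood--Paley spaces on $\R^d$. We write $x=(t,y)\in\R\times\R^{d-1}$,
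$\jb u=(1+|u|^2)^{1/2}$, and
$\widehat f(\eta,\xi)=\int e^{-i(\eta t+\xi\cdot y)}f\,dx$. The spectrum of a
function is the support of its Fourier transform. Constants in $\lesssim$ and
$\simeq$ may depend on $d,k,m,p,q,s,\Omega,c_\Omega$ and on orders of
differentiation and decay. They never depend on the width, the budget, or a
scale. An exponent $N$ in a decay estimate is arbitrary.

\begin{definition}[Networks and best error]
For $M\in[0,\infty]$ let $\Sigma_{n,M}$ consist of the functions
\begin{equation}\label{eq:net}
 g(x)=\sum_{i=1}^na_i\sigma_k(\omega_i\cdot x-b_i),\qquad |\omega_i|=1,
\end{equation}
with real $a_i$, $|b_i|\le c_\Omega$, and \emph{mass} $\sum_i|a_i|\le M$. Put
\[
 \sigma_{n,m}(f;M)=\inf_{g\in\Sigma_{n,M}}\|f-g\|_{H^m(\Omega)},\qquad
 E_{n,m}(M)=\sup_{\|f\|_{B^s_{p,q}(\Omega)}\le1}\sigma_{n,m}(f;M).
\]
\end{definition}

We use the parameters
\[
 s_0=k+\frac dp,\qquad r=k+1-m,\qquad \beta=r-\frac12,\qquad
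 \alpha=\frac1p-\frac12,\qquad \tau=s-m-d\alpha,
\]
\[
 A=\frac{\tau}{d-1},\qquad G=\frac{\tau+\alpha}{d},\qquad
 p_\ast=\frac{d-1}{d-1+\beta},\qquad
 \kappa_\ast=\Bigl(\frac1{p_\ast}-\frac1q\Bigr)_+,
\]
and $L_n=1+\log(2+n)$. Note that $G$ is a weighted mean of $A$ and $\alpha$.
On the critical line $s=s_0$ we have $\tau=k-m+d/2$ and $1/p_\ast=A+1/2$.

For $s=s_0$, $d\ge3$, $p<1$, $q\le1$, and a suitable finite $M_0$, the main
theorem of \cite{Wang} gives $E_{n,m}(M_0)\simeq n^{-A}$ for $p<p_\ast$, and
\begin{align*}
 n^{-A}&\lesssim E_{n,m}(M_0)\lesssim n^{-A}L_n^{\kappa_\ast}
 &&(p=p_\ast),\\
 c_\vartheta n^{-G}L_n^{-\tau/\vartheta}&\le E_{n,m}(M_0)\lesssim
 n^{-G}L_n^{\kappa_\ast(1/p-1)/(1/p_\ast-1)}
 &&(p>p_\ast,\ 0<\vartheta<1).
\end{align*}
Our main result replaces these bounds by exact orders.

\begin{theorem}[Exact orders on the critical line]\label{thm:main}
Let $d\ge2$, $0<p,q\le1$, and $s=k+d/p$. There is $M_0<\infty$ such that,
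uniformly in $n\ge2$ and $M\in[M_0,\infty]$:
\begin{enumerate}[label=(\roman*)]
\item if $0<p<p_\ast$, then
\[
 E_{n,m}(M)\simeq
 \begin{cases}n^{-A},&d\ge3,\\ n^{-A}L_n^{\kappa_\ast},&d=2;\end{cases}
\]
\item if $p=p_\ast$, then $E_{n,m}(M)\simeq n^{-A}L_n^{\kappa_\ast}$;
\item if $p_\ast<p\le1$, then $E_{n,m}(M)\simeq n^{-G}$.
\end{enumerate}
\end{theorem}

The plane is special because there $A$ equals $r$, the saturation order of
univariate splines. Coarse bumps are then as expensive to approximate as fine
ones, and $\log n$ scales compete for the neurons. For instance, ReLU networks
in the plane approximate the unit ball of $B^{1+2/p}_{p,1}$ in $L^2$ with exact
order $n^{-2}(\log n)^{3/2}$ for every $p\le2/5$.

Theorem~\ref{thm:main} is part of a statement about all smoothness indices and
all large budgets. Put $\Gamma=\min\{A,G,r\}$ and
\[
 \mathcal E_n=n^{-\Gamma}L_n^\kappa,\qquad
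 \kappa=\begin{cases}
 (\Gamma+\frac12-\frac1q)_+,&\text{if }A=\min\{\alpha,r\}\text{ or }G=r<A,\\
 0,&\text{otherwise.}\end{cases}
\]

\begin{theorem}[Joint dependence on width and budget]\label{thm:general}
Let $d\ge2$, $0<p\le1$, $0<q\le\infty$, and $\tau>0$. Exclude the case $G=r<A$.
There are $M_0\ge1$ and $c_1,c_2>0$ such that, uniformly in $n\ge2$ and
$M\in[M_0,\infty]$:
\begin{enumerate}[label=(\alph*)]
\item if $s>s_0$, or if $s=s_0$ and $q\le1$, then
$E_{n,m}(M)\simeq\mathcal E_n$;
\item if $s<s_0$, then $E_{n,m}(M)\simeq\mathcal E_n+M^{-\tau/(s_0-s)}$;
\item if $s=s_0$, $q>1$, and $1/q+1/q'=1$, then
\[
 \mathcal E_n+e^{-c_1M^{q'}}\lesssim E_{n,m}(M)
 \lesssim\mathcal E_n+e^{-c_2M^{q'}}.
\]
\end{enumerate}
The excluded case occurs only for $s>s_0$, and there
$n^{-r}\lesssim E_{n,m}(M)\lesssim\mathcal E_n$.
\end{theorem}

By (c), a budget of order $(\log n)^{1-1/q}$ is necessary and sufficient for the
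optimal rate on the critical line when $q>1$. In the excluded case we do not
determine the power of the logarithm if $q>(r+1/2)^{-1}$.

\paragraph{Comparison with adaptive finite elements.}
For $d\ge3$ it was observed in \cite{Wang} that the critical exponent exceeds
the exponent $r/d$ of isotropic finite elements of degree $k$. This persists in
the plane, where $\Gamma=\min\{r,(r+\alpha)/2\}>r/2$. The comparison involves
parameter counts only and says nothing about the cost of finding a network.

\paragraph{Comparison with related shallow-network results.}
Sharp exponents for variation balls are due to Siegel and Xu \cite{SX}. Sobolev
classes are treated in \cite{Pet,MSX}. The lower bounds for unrestricted
weights discussed in \cite{MSX} use VC dimension and lose a logarithm. The bound
$n^{-A}$ in \cite{Wang} rests on \cite{KLM} and already allows arbitrary
weights, but it counts directions only. Inverse theorems and coefficient bounds
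that depend on the geometry of prescribed inner parameters appear in
\cite{LMX,LMSX}. In our lower bounds the neurons may cluster arbitrarily.

Several of our tools have precedents. The use of $2^{j(d-1)}$ directions at
frequency $2^j$ goes back to \cite{Pet} and to ridgelet frames \cite{Can}.
Interpolation followed by sampling of the remainder comes from \cite{SX}.
Unbiased bias rules, allocation of neurons by coefficient size, and rows of
bumps as hard targets are used in \cite{Wang}. Random selection of small terms
is Maurey's method \cite{Pis}. Lemma~\ref{lem:weights} adapts the projection
argument that compares Wasserstein and sliced Wasserstein distances of atomic
measures \cite{DWYZ}, and combines it with Taylor expansions along a tree of
clusters, as in \cite{HK}. Lemma~\ref{lem:mult} starts from a sum of squares
vanishing at given nodes. Related positivity arguments give lower bounds for
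quadrature in \cite{Vyb,KV}.

\paragraph{Contribution and proof structure.}
For the upper bound we expand all wavelets of one scale along common directions
and add their profiles before spending any neurons. This removes the logarithm
for $p>p_\ast$ and reaches the saturation order needed in the plane.
Sections~\ref{sec:ul} and~\ref{sec:up} carry this out.
Section~\ref{sec:ll} constructs test functions that detect both a shortage of
neurons and spline saturation, while counting only the neurons in one strip of
the parameter space. Section~\ref{sec:lp} places different scales in different
strips and completes the proofs.

\section{Lemmas for the upper bound}\label{sec:ul}

A \emph{ridge atom} of thickness $h\in(0,1]$ is a function
\[
 \at(x)=h^{m-1/2}\varphi\Bigl(\frac{\omega\cdot x-b}{h}\Bigr),
 \qquad|\omega|=1,\ b\in\R,
\]
where $\varphi\in C^{k+1}(\R)$ is real, $\supp\varphi\subset[0,1]$, and
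$|\varphi^{(k+1)}|\le1$. A slab of thickness $h$ meets $\Omega$ in measure
$O(h)$, so $\|\at\|_{H^m(\Omega)}\lesssim1$.

\subsection{Reduction to ridge atoms}

\begin{lemma}[Exact ridge expansion of a wavelet]\label{lem:wavelet}
Let $\psi$ be a real Schwartz function with spectrum in $\{2\le|\eta|\le9\}$.
For $\lambda\ge1$ and $l\in\Z^{d-1}$ put $u_l=\eps_0l/\lambda$, where
$\eps_0=\pi/(18c_\Omega)$. For every $\nu\in\R^d$ there are real functions
$\varphi_{l,\nu}$ such that
\[
 \psi(\lambda x-\nu)=\lambda^{1-d}\sum_l
 \varphi_{l,\nu}\bigl((1,u_l)\cdot(\lambda x-\nu)\bigr),\qquad x\in\Omega,
\]
and $|\varphi_{l,\nu}^{(i)}(v)|\lesssim\jb{u_l}^{-N}\jb v^{-N}$ for each $i$,
uniformly in $\lambda,l,\nu$.
\end{lemma}

\begin{proof}
Take a real $\chi_0\in C_c^\infty((-2c_\Omega,2c_\Omega)^{d-1})$ equal to one on
$[-c_\Omega,c_\Omega]^{d-1}$. Write $\nu=(\nu_1,\nu')$ and set
$\psi_\nu(T,Y)=\chi_0((Y+\nu')/\lambda)\psi(T,Y)$. These functions form a
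bounded subset of the Schwartz space and have spectrum in $\{2\le|\eta|\le9\}$.
Moreover $\psi_\nu(\lambda x-\nu)=\psi(\lambda x-\nu)$ on $\Omega$.

For fixed $\eta$, the Fourier transform of $\psi_\nu$ in $T$ is supported, as a
function of $Y$, in a cube of side $4c_\Omega\lambda$. Expand it on this cube in
a Fourier series of period $2\pi\lambda/(\eps_0|\eta|)\ge4c_\Omega\lambda$. The
frequencies are the vectors $\eta u_l$. Inverting the transform in $T$ gives the
identity with
\[
 \varphi_{l,\nu}(v)=\frac{\eps_0^{d-1}}{(2\pi)^d}
 \int_{2\le|\eta|\le9}|\eta|^{d-1}\widehat{\psi_\nu}(\eta,\eta u_l)
 e^{i\eta v}\,d\eta .
\]
Every $\eta$-derivative of $|\eta|^{d-1}\widehat{\psi_\nu}(\eta,\eta u_l)$ is
$O(\jb{u_l}^{-N})$. Integration by parts gives the decay in $v$, and the
symmetry $\eta\mapsto-\eta$ shows that $\varphi_{l,\nu}$ is real.
\end{proof}

The directions do not depend on $\nu$, so a whole scale can be expanded at once.
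For $a\ge1/2$ put
\[
 \rho(a)=\frac1{a+1/2},\qquad
 e(a)=(d-1)a-\tau+(a-\alpha)_+=
 \begin{cases}(d-1)(a-A),&a\le\alpha,\\ d(a-G),&a\ge\alpha.\end{cases}
\]

\begin{lemma}[Ridge coefficients of a Besov function]\label{lem:decomp}
Let $0<p\le1$, $\tau>0$, and $\|f\|_{B^s_{p,q}(\Omega)}\le1$. Then
$f=\sum_{j\ge0}f_j$ and $f_j=\sum_\iota c_{j,\iota}\at_{j,\iota}$ in
$H^m(\Omega)$, with ridge atoms $\at_{j,\iota}$ of thickness $h_{j,\iota}$.
There are $B_j\ge0$ with $\|(B_j)\|_{\ell^q}\lesssim1$ such that, for each fixed
$a\ge1/2$,
\begin{gather}
 \|f_j\|_{H^m(\Omega)}\lesssim2^{-j\tau}B_j,\qquad
 \sum_\iota|c_{j,\iota}|h_{j,\iota}^{-\beta}\lesssim2^{j(s_0-s)}B_j,
 \label{eq:tail}\\
 \|(c_{j,\iota})_\iota\|_{\ell^{\rho(a)}}\lesssim2^{je(a)}B_j.\label{eq:coef}
\end{gather}
\end{lemma}

\begin{proof}
Expand an extension of $f$ of quasi-norm at most $2$ in the tensor Meyer basis.
The wavelet characterization of Besov spaces \cite[Section~3.1]{Tri} states that
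\[
 f=\sum_{j\ge0}f_j,\qquad
 f_j=\sum_\psi\sum_{\nu\in\Z^d}w_{j,\psi,\nu}\,\psi(2^jx-\nu),
\]
where $B_j:=2^{j(s-d/p)}\|(w_{j,\psi,\nu})_{\psi,\nu}\|_{\ell^p}$ satisfies
$\|(B_j)\|_{\ell^q}\lesssim1$. Here $\psi$ runs over the $2^d-1$ mother
wavelets, and for $j=0$ also over the scaling function. The triangle inequality
and $\ell^p\subset\ell^1$ give the first bound in \eqref{eq:tail}.

Fix $j$ and a mother wavelet, and write $\lambda=2^j$ and
$w_\nu=w_{j,\psi,\nu}$. After a permutation of coordinates, $\psi$ has spectrum
in $\{2\pi/3\le|\eta|\le8\pi/3\}$. By Lemma~\ref{lem:wavelet}, its contribution
to $f_j$ is
\[
 \sum_lV_l\bigl(\lambda(1,u_l)\cdot x\bigr),\qquad
 V_l(v)=\lambda^{1-d}\sum_\nu w_\nu\varphi_{l,\nu}\bigl(v-(1,u_l)\cdot\nu\bigr).
\]
Choose $\vartheta\in C_c^\infty(0,1)$ with $\sum_{i\in\Z}\vartheta(v-i/2)=1$.
The piece $\vartheta(v-i/2)V_l(v)$ yields $c_{l,i}$ times an atom of thickness
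$h_l=(\lambda\jb{u_l})^{-1}$, where
\[
 |c_{l,i}|\lesssim\lambda^{m+1/2-d}\jb{u_l}^{-N}
 \sum_\nu|w_\nu|\,\jb{i/2-(1,u_l)\cdot\nu}^{-N}.
\]
Since $p\le1$, summing $p$th powers gives
\[
 \|(c_{l,i})_i\|_{\ell^p}\lesssim\lambda^{-\tau-(d-1)/2}\jb{u_l}^{-N}B_j.
\]
We keep only the $O(\lambda\jb{u_l})$ indices $i$ whose slabs meet $\Omega$. By
H\"older's inequality, passing from $\ell^p$ to $\ell^{\rho(a)}$ then costs a
factor $O((\lambda\jb{u_l})^{(a-\alpha)_+})$. Summation in $l$ costs
$\lambda^{(d-1)/\rho(a)}$, because $\sum_l\jb{u_l}^{-d}\lesssim\lambda^{d-1}$.
This proves \eqref{eq:coef}. The same calculation with $a=1/2$ and the weight
$h_l^{-\beta}$ gives the exponent $\beta+(d-1)/2-\tau=s_0-s$ in \eqref{eq:tail}.

Each derivative of the scaling-function part is $O(B_0)$. Multiply this part by
a cutoff equal to one on $\Omega$, and expand it in a Fourier series on a large
cube. The coefficient at frequency $\zeta$ is $O(B_0\jb\zeta^{-N})$. On
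$\Omega$, each of $\cos(\zeta\cdot x)$ and $\sin(\zeta\cdot x)$ is a combination
of $O(1)$ atoms of thickness one with coefficients $O(\jb\zeta^{k+1})$. This part
therefore satisfies the bounds for $j=0$.
\end{proof}

\subsection{Discretization of one atom}

A ridge atom needs no angular discretization, and can therefore be approximated
with the full order $r$.

\begin{lemma}[Unbiased approximation of an atom]\label{lem:atom}
For every atom $\at$ of thickness $h$ and every real $z>0$ there is a random
network $\widetilde\at$, with biases in $[-c_\Omega,c_\Omega]$, expected width
$O(z)$, and expected mass $O(h^{-\beta})$, such that $\Ex\widetilde\at=\at$ on
$\Omega$ and
\[
 \Ex\|\at-\widetilde\at\|_{H^m(\Omega)}^2\lesssim
 \begin{cases}z^{-2r},&z\ge1,\\ z^{-1},&z<1.\end{cases}
\]
\end{lemma}

\begin{proof}
We may assume that the slab of $\at$ meets $\Omega$, so that
$[b,b+h]\subset[-c_\Omega,c_\Omega]$. Let $z\ge1$ and split $[0,1]$ into
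$\lceil z\rceil$ equal intervals $I$. For $v\in I$, let $P_I(t,v)$ be the
polynomial interpolant of $v\mapsto\sigma_k(t-v)$ at $k+1$ equally spaced nodes
of $I$. The remainder $R_I(t,v)=\sigma_k(t-v)-P_I(t,v)$ vanishes for $t\notin I$,
and $|\partial_t^iR_I|\lesssim z^{i-k}$ for $i\le k$. With $v_I$ uniform on $I$,
set
\[
 \widetilde\varphi(t)=\frac1{k!}\sum_I\Bigl(
 \int_I\varphi^{(k+1)}(v)P_I(t,v)\,dv
 +|I|\,\varphi^{(k+1)}(v_I)R_I(t,v_I)\Bigr).
\]
This is a combination of $O(z)$ functions $\sigma_k(t-v)$, $v\in[0,1]$, with
mass $O(1)$. Taylor's formula gives $\Ex\widetilde\varphi=\varphi$ and
$|(\varphi-\widetilde\varphi)^{(i)}|\lesssim z^{i-k-1}\mathbf1_{[0,1]}$ for
$i\le k$. Replacing $\varphi$ by $\widetilde\varphi$ in $\at$ gives error
$O(z^{-r})$ and mass $O(h^{m-1/2-k})=O(h^{-\beta})$.

For $z<1$, use $z^{-1}$ times the network for $z=1$ with probability $z$, and
the zero network otherwise.
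\end{proof}

\section{Proof of the upper bound}\label{sec:up}

\subsection{Resource allocation}

One threshold distributes the neurons among all atoms of all scales. Let
$\Psi(t)=\min\{t,t^{\rho(r)}\}$, so that $\Psi(t)\le t^{\rho(a)}$ whenever
$1/2\le a\le r$.

\begin{proposition}[Threshold allocation]\label{prop:alloc}
Let $f=\sum_\iota c_\iota\at_\iota$ with
$\sum_\iota|c_\iota|h_\iota^{-\beta}\le V<\infty$. If
$\sum_\iota\Psi(|c_\iota|/\eps)\le n$, then
$\sigma_{Cn,m}(f;CV)\lesssim\eps\sqrt n$ for a fixed integer $C$.
\end{proposition}

\begin{proof}
The series converges absolutely in $H^m$, so it suffices to treat finite sums
with nonzero coefficients. Apply Lemma~\ref{lem:atom} independently to each atom
with $z_\iota=\Psi(|c_\iota|/\eps)$. In both cases of that lemma,
$c_\iota^2\,\Ex\|\at_\iota-\widetilde\at_\iota\|_{H^m}^2\lesssim\eps^2z_\iota$.
The errors are independent and centered. Thus the expected squared error, width,
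and mass of $\sum c_\iota\widetilde\at_\iota$ are $O(\eps^2n)$, $O(n)$, and
$O(V)$. By Markov's inequality, some realization has all three quantities at
most four times their expectations.
\end{proof}

\subsection{The parameter regimes}

\begin{theorem}[Upper bound]\label{thm:upper}
All upper estimates in Theorem~\ref{thm:general} hold.
\end{theorem}

\begin{proof}
Decompose $f$ by Lemma~\ref{lem:decomp}. Put
$J_n=\lfloor(\log_2n)/(d-1)\rfloor$, $\eps=\mathcal E_n/\sqrt n$, and
$N_j=\sum_\iota\Psi(|c_{j,\iota}|/\eps)$. By \eqref{eq:coef},
\[
 N_j\lesssim n\bigl(B_j2^{je(a)}n^{\Gamma-a}L_n^{-\kappa}\bigr)^{\rho(a)},
 \qquad\tfrac12\le a\le r.
\]
We claim that $\sum_{j\le J_n}N_j\lesssim n$. Recall that $\alpha\ge1/2$. The
following cases are exhaustive, since $G$ lies strictly between $A$ and $\alpha$
unless all three coincide.

\textbf{Case 1: $A<\min\{\alpha,r\}$.}
Here $\Gamma=A$. With $a=\min\{\alpha,r\}$ we get
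$N_j\lesssim n(2^{j(d-1)}/n)^{(a-A)\rho(a)}$. The sum over $j\le J_n$ is $O(n)$.

\textbf{Case 2: $A=\min\{\alpha,r\}$ or $G=r<A$.}
Here $1/2\le\Gamma\le r$ and $e(\Gamma)=0$. Take $a=\Gamma$. The claim follows
from H\"older's inequality in the form
$\|(B_j)_{j\le J_n}\|_{\ell^{\rho(\Gamma)}}\lesssim L_n^\kappa$.

\textbf{Case 3: $\alpha<A$ and $G<r$.}
Here $\alpha<\Gamma=G<r$, and $N_j\lesssim n(2^{jd}/n)^{(a-G)\rho(a)}$ for
$a\in\{\alpha,r\}$. Use $a=r$ if $2^{jd}\le n$ and $a=\alpha$ otherwise. Both
geometric sums are $O(n)$.

\textbf{Case 4: $\min\{A,G\}>r$.}
Here $\Gamma=r$ and $e(r)<0$, so $a=r$ proves the claim.

Apply Proposition~\ref{prop:alloc} to $\sum_{j\le J}f_j$ and bound the other
scales by \eqref{eq:tail}. For $0\le J\le J_n$ we obtain
\[
 \sigma_{Cn,m}\Bigl(f;\,C\sum_{j\le J}2^{j(s_0-s)}B_j\Bigr)
 \lesssim\mathcal E_n+2^{-J\tau}.
\]
The budget is at most $C'$ in (a), $C'2^{J(s_0-s)}$ in (b), and $C'(J+1)^{1/q'}$
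in (c). Put $M_0=\max\{C',1\}$, and choose the largest $J\le J_n$ for which the
relevant bound is at most $M$. If $J=J_n$, then
$2^{-J\tau}\lesssim n^{-A}\le\mathcal E_n$. Otherwise $2^{-J\tau}$ is bounded by
a multiple of the second term in (b) or (c). Finally replace $n$ by
$\lfloor n/C\rfloor$, using the zero network if $n<2C$.
\end{proof}

\section{Lemmas for the lower bounds}\label{sec:ll}

Let $\Sigma_n^{\mathbb C}$ be the set of all sums \eqref{eq:net} with
$a_i\in\mathbb C$ and $b_i\in\R$. If $\omega=(\omega_1,\omega')$ and
$\omega_1\ne0$, the hyperplane $\omega\cdot x=b$ is the graph $t=t_y(\theta)$,
where
\[
 \theta=(u,v)=(-\omega'/\omega_1,\ b/\omega_1)\in\R^{d-1}\times\R,\qquad
 t_y(\theta)=v+u\cdot y.
\]
We call $\theta$ the \emph{parameter} of the neuron. Define the slant transform
and its transpose by
\[
 S\phi(u,v)=\int\phi(v+u\cdot y,y)\,dy,\qquad
 S^*F(t,y)=\int F(u,t-u\cdot y)\,du.
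\]
The Radon transform $\mathcal R\phi(\omega,b)=\int_{\omega\cdot x=b}\phi$ equals
$|\omega_1|^{-1}S\phi(\theta)$. For $g\in\Sigma_n^{\mathbb C}$ and
$\phi\in C_c^\infty(\R^d)$, the bilinear distributional pairing satisfies
\begin{equation}\label{eq:pair}
 \langle\partial_t^{k+1}g,\phi\rangle
 =k!\sum_ia_i\,\omega_{i,1}^{k+1}\,\mathcal R\phi(\omega_i,b_i).
\end{equation}

\subsection{A substitute for the coefficient budget}

Nearby neurons can cancel, so the norm of a network does not control its mass.
It does control the action of the weights on smooth functions, up to a power of
$n$.

\begin{lemma}[Polynomial bound for the weights]\label{lem:weights}
Fix $R>0$. Let $\Theta\in C^\infty(\Sph^{d-1}\times\R)$ vanish for $|b|>R$ and
satisfy $\Theta(-\omega,-b)=(-1)^{k+1}\Theta(\omega,b)$. For every
$g\in\Sigma_n^{\mathbb C}$,
\[
 \Bigl|\sum_ia_i\Theta(\omega_i,b_i)\Bigr|
 \le C(d,k,R)\,n^{3k+4}\|\Theta\|_{C^{k+1}}\|g\|_{L^1(B(0,2R+6))}.
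\]
\end{lemma}

\begin{proof}
\textbf{Step 1: restriction to lines.}
By an even partition of unity on the sphere and a rotation, we may assume that
$\Theta$ is supported in $\{|\omega_1|\ge1/2\}$. Put
\[
 \mu=k!\sum_{\omega_{i,1}\ne0}a_i\frac{\omega_{i,1}^{k+1}}{|\omega_{i,1}|}
 \delta_{\theta_i},\qquad
 \Phi(\theta)=\frac{|\omega_1|}{k!\,\omega_1^{k+1}}\Theta(\omega,b).
\]
The parity of $\Theta$ makes $\Phi$ well defined. It is supported in
$\{|u|\le2,\ |v|\le2R\}$ and has
$\|\Phi\|_{C^{k+1}}\lesssim\|\Theta\|_{C^{k+1}}$. Normalize so that
$\|\Phi\|_{C^{k+1}}\le1$. The sum to be estimated is $\int\Phi\,d\mu$. For every
$y$ and every $V\in C_c^\infty(\R)$, integration by parts gives
\begin{equation}\label{eq:line}
 \int V\circ t_y\,d\mu=(-1)^{k+1}\int g(t,y)V^{(k+1)}(t)\,dt.
\end{equation}
We shall interpolate $\Phi$ on $E=\supp\mu$ by functions of the form
$V\circ t_y$.

\textbf{Step 2: choice of lines.}
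For each $a$, the powers $t_y^a$, $|y|<1$, span the homogeneous polynomials of
degree $a$ in $\theta$. Indeed, their coefficients as polynomials in $y$ are
nonzero multiples of all the monomials. By continuity there are finitely many
fixed balls $U_\iota\subset\{|y|<1\}$ with the following property. For any choice
of $y_\iota\in U_\iota$, each monomial of degree $a\le k$ is a combination of the
$t_{y_\iota}^a$ with uniformly bounded coefficients.

For $\theta\ne0$, the set of $|y|<1$ with $|t_y(\theta)|<\eps|\theta|$ has
measure $O(\eps)$. Take $\eps=cn^{-2}$ with a small fixed $c>0$, and put
$T=2R+5$. A union bound and Markov's inequality give $y_\iota\in U_\iota$ with
\begin{equation}\label{eq:goodline}
 |t_{y_\iota}(\theta-\theta')|\ge\eps|\theta-\theta'|\quad(\theta,\theta'\in E),
 \qquad\int_{-T}^T|g(t,y_\iota)|\,dt\lesssim\|g\|_{L^1(B(0,T+1))}.
\end{equation}

\textbf{Step 3: the tree of clusters.}
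For $i\ge0$, join two points of $E$ if their distance is at most $2^{-i}/n$. Call
the connected components the clusters of level $i$. Their diameters are at most
$2^{-i}$. Any two clusters are nested or disjoint, so at most $2n$ distinct sets
occur as clusters. All singletons occur. Discard each cluster of level zero that
misses $\supp\Phi$, together with its subclusters.

For a remaining cluster $K$, let $i$ be the first level at which it occurs, and
put $\delta_K=2^{-i}$. Then $\dist(K,E\setminus K)\ge\delta_K/n$. Choose
$\theta_K\in K$, and let $T_K$ be the Taylor polynomial of $\Phi$ of degree $k$
at $\theta_K$. Put $P_K=T_K$ if $i=0$. Otherwise put $P_K=T_K-T_{K'}$, where
$K'\supset K$ is the cluster of level $i-1$. Telescoping down to the singletons
and applying Taylor's theorem, we get
\[
 \Phi=\sum_K\mathbf1_KP_K\quad\text{on }E,\qquad
 |D^\gamma P_K(\theta_K)|\lesssim\delta_K^{k+1-|\gamma|}\quad(|\gamma|\le k).
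\]
By Step 2, $P_K=\sum_\iota p_{K,\iota}\circ t_{y_\iota}$, where
\[
 p_{K,\iota}(t)=\sum_{a=0}^kc_{K,\iota,a}\bigl(t-t_{y_\iota}(\theta_K)\bigr)^a,
 \qquad|c_{K,\iota,a}|\lesssim\delta_K^{k+1-a}.
\]

\textbf{Step 4: cutoffs.}
By \eqref{eq:goodline}, the images of $K$ and $E\setminus K$ under $t_{y_\iota}$
are at distance at least $\eps\delta_K/n$. Take a smooth cutoff that equals one
on $t_{y_\iota}(K)$, is supported within $\eps\delta_K/(2n)$ of this set, and has
$a$th derivative $O((\eps\delta_K/n)^{-a})$. Let $V_{K,\iota}$ be its product
with $p_{K,\iota}$. On the support of the cutoff,
$|p_{K,\iota}^{(a)}|\lesssim\delta_K^{k+1-a}$. The powers of $\delta_K$ therefore
cancel in Leibniz' rule, and
\[
 |V_{K,\iota}^{(k+1)}|\lesssim(n/\eps)^{k+1}\lesssim n^{3k+3}.
\]
Since $K$ lies within distance one of $\supp\Phi$, we have
$\supp V_{K,\iota}\subset[-T,T]$. Finally,
$\Phi=\sum_{K,\iota}V_{K,\iota}\circ t_{y_\iota}$ on $E$. Apply \eqref{eq:line}
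and \eqref{eq:goodline} to these $O(n)$ terms.
\end{proof}

\subsection{A multiplier that vanishes at the neurons}

A trigonometric polynomial of degree $\lambda$ can vanish at a small multiple of
$\lambda^d$ prescribed points and remain close to one on average. To handle $z$
times as many points, we sort them into $z$ classes according to where their
hyperplanes meet a line. Averaging over the line gains the factor $\jb\nu^{d-1}$
in (c) below, which is what produces the sharp order $r$.

\begin{lemma}[Annihilating multiplier]\label{lem:mult}
Let $\lambda,z\ge1$ be integers and let $E\subset\R^d$ be finite. There is a
function $H=\sum_{\nu\in\Z}H_\nu$ on $\R^d$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $0\le H\le1$, $H=0$ on $E$, and
$\int_{[-\pi,\pi]^d}(1-H)\lesssim\#E/(z\lambda^d)$.
\item $\|H_\nu\|_\infty\lesssim\jb{\nu/z}^{-N}$, and $H_\nu$ is the integral of
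$e^{i(\xi\cdot u+\eta v)}$ against a finite measure on
\[
 \{|\xi|\le(2|\nu|+\tfrac14)\lambda,\ |\eta-2\nu\lambda|\le\lambda/4\}.
\]
\item For every $v\in\R$,
\[
 \sum_\nu\jb\nu^{2r+d-1}\int_{|u|\le1}|H_\nu(u,v)|^2\,du\lesssim z^{2r}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: sums of squares.}
Let $D=\lfloor\lambda/(4\sqrt d)\rfloor$. Consider the trigonometric polynomials
with frequencies in $\{0,\dots,D\}^d$, with the normalized $L^2$ inner product on
the torus. Every orthonormal basis $(P_i)$ satisfies $\sum_i|P_i|^2=(D+1)^d$.
For $E'\subset E$, let $Q_{E'}=(D+1)^{-d}\sum|P_i|^2$, where the sum now runs
over an orthonormal basis of the subspace vanishing on $E'$. Then
$0\le Q_{E'}\le1$ and $Q_{E'}=0$ on $E'$. The frequencies of $Q_{E'}$ have length
at most $\lambda/4$. The subspace has codimension at most $\#E'$, so $1-Q_{E'}$
has mean $O(\lambda^{-d}\#E')$.

\textbf{Step 2: sorting and averaging.}
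Take $0\le\vartheta\in C_c^\infty(-1,1)$ with $\sum_i\vartheta(\cdot-i)=1$, and
put
\[
 W_\iota(t)=\sum_{i\equiv\iota\ (\mathrm{mod}\ z)}
 \vartheta\Bigl(\frac{zt}{2\pi}-i\Bigr),\qquad1\le\iota\le z.
\]
These functions are $2\pi$-periodic, have mean $1/z$, and sum to one. At most two
are nonzero at any point, and $\sum_\iota|W_\iota^{(a)}|\lesssim z^a$. For
$|y|\le1$ let
\[
 E_{y,\iota}=\{\theta\in E:W_\iota(2\lambda t_y(\theta))\ne0\},\qquad
 Q_{y,\iota}=Q_{E_{y,\iota}}.
\]
Then $\sum_\iota\#E_{y,\iota}\le2\#E$, and $y\mapsto Q_{y,\iota}$ is a Borel map
with finitely many values. Define
\[
 H(\theta)=\avg_{|y|\le1}\ \sum_{\iota=1}^z
 W_\iota(2\lambda t_y(\theta))\,Q_{y,\iota}(\theta).
\]
Clearly $0\le H\le1$, and every summand vanishes on $E$. As a function of $v$,
$W_\iota(2\lambda t_y)$ has frequencies in $2\lambda\Z$, while those of
$1-Q_{y,\iota}$ are integers of modulus at most $\lambda/4$. Integrating first in
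$v$ gives
\[
 \int_{[-\pi,\pi]^d}W_\iota(2\lambda t_y)(1-Q_{y,\iota})
 =\frac1z\int_{[-\pi,\pi]^d}(1-Q_{y,\iota})
 \lesssim\frac{\#E_{y,\iota}}{z\lambda^d}.
\]
Summing in $\iota$ and averaging in $y$ proves (a).

\textbf{Step 3: frequency decomposition.}
For fixed $y$ and $\theta$, let $q_{y,\nu}(\theta)$ be the $\nu$th Fourier
coefficient of $t\mapsto\sum_\iota W_\iota(t)Q_{y,\iota}(\theta)$. The $a$th
derivative of this function is $O(z^a)$. Parseval's identity gives, for every
integer $a\ge0$,
\begin{equation}\label{eq:parseval}
 \sum_\nu\jb{\nu/z}^{2a}|q_{y,\nu}(\theta)|^2\lesssim1.
\end{equation}
Each $q_{y,\nu}$ is a linear combination of the $Q_{y,\iota}$. Hence (b) holds
for
\[
 H_\nu(\theta)=\avg_{|y|\le1}\ e^{2i\nu\lambda t_y(\theta)}q_{y,\nu}(\theta).
\]

Fix $v$ and a Schwartz function $\chi^\sharp(u)$ with spectrum in the unit ball
and $|\chi^\sharp|\ge1$ on $\{|u|\le1\}$. The function
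$u\mapsto\chi^\sharp(u)e^{2i\nu\lambda t_y(u,v)}q_{y,\nu}(u,v)$ has spectrum in
$B(2\nu\lambda y,2\lambda)$. A given frequency lies in this ball only for a set
of $|y|\le1$ of measure $O(\jb\nu^{1-d})$. Apply Cauchy--Schwarz in $y$ on the
Fourier side, and then Plancherel's theorem, to obtain
\[
 \|\chi^\sharp H_\nu(\cdot,v)\|_2^2\lesssim\jb\nu^{1-d}
 \avg_{|y|\le1}\|\chi^\sharp q_{y,\nu}(\cdot,v)\|_2^2.
\]
Now (c) follows from $\jb\nu\le z\jb{\nu/z}$ and \eqref{eq:parseval} with $a=r$.
\end{proof}

\subsection{Hard targets and test functions}

Fix a nonzero $\chi\in C_c^\infty(\{|u|<1\})$ with $0\le\chi\le1$. Fix also a
Schwartz function $\psi\ge0$ on $\R$ with integral one and spectrum in
$[-1/4,1/4]$. Being analytic, $\psi$ is positive almost everywhere. For a power
of two $\lambda\ge1$ and an interval $I\subset[0,2]$ of length
$\ell\ge1/\lambda$, put
\[
 w(v)=\lambda\int_I\psi(\lambda(v-v'))\,dv',\qquad
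 F(u,v)=\chi(u)w(v)e^{-i\lambda v}.
\]
Then $w$ has spectrum in $[-\lambda/4,\lambda/4]$, and
\begin{equation}\label{eq:window}
 0\le w\le1,\quad\int w=\ell,\quad w\gtrsim1\text{ on }I,\quad
 |w^{(a)}(v)|\lesssim\lambda^a\jb{\lambda\dist(v,I)}^{-N}.
\end{equation}
The associated target is concentrated in a tube of radius $1/\lambda$ about
$I\times\{0\}$.

\begin{lemma}[Besov norm of the targets]\label{lem:target}
There is a Schwartz function $f_{\lambda,I}$ with
$\partial_t^{k+1}f_{\lambda,I}=S^*F$ and $|f_{\lambda,I}|\lesssim1$. For finitely
many such pairs $(\lambda_j,I_j)$ with distinct $\lambda_j$,
\[
 \Bigl\|\sum_jc_jf_{\lambda_j,I_j}\Bigr\|_{B^s_{p,q}(\R^d)}\lesssim
 \Bigl\|\bigl(c_j\lambda_j^{s-k-1}(\ell_j\lambda_j^{1-d})^{1/p}\bigr)_j
 \Bigr\|_{\ell^q}.
\]
\end{lemma}

\begin{proof}
Let $\psi_1$ be the Schwartz function with $\psi_1^{(k+1)}(v)=e^{-iv}\psi(v)$.
Its spectrum lies in $[-5/4,-3/4]$. The function
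$\Upsilon(t,y)=\int\chi(u)\psi_1(t-u\cdot y)\,du$ has Fourier transform
$(2\pi)^{d-1}|\eta|^{1-d}\widehat{\psi_1}(\eta)\chi(-\xi/\eta)$. Thus it is
Schwartz, with spectrum in a fixed annulus. Set
\[
 f_{\lambda,I}(t,y)=\lambda^{-k}\int_Ie^{-i\lambda v}
 \Upsilon(\lambda(t-v),\lambda y)\,dv.
\]
Differentiation gives $\partial_t^{k+1}f_{\lambda,I}=S^*F$. Moreover,
\[
 |f_{\lambda,I}(x)|\lesssim\lambda^{-k-1}\jb{\lambda\dist(x,I\times\{0\})}^{-N},
\]
so $\|f_{\lambda,I}\|_p\lesssim\lambda^{-k-1}(\ell\lambda^{1-d})^{1/p}$. A
Littlewood--Paley block of $f_{\lambda,I}$ vanishes unless its frequency is
comparable to $\lambda$. The remaining blocks have the same form, with $\Upsilon$
replaced by one of finitely many Schwartz functions, and obey the same bound.
Each block of the sum involves $O(1)$ indices $j$, which proves the estimate.
\end{proof}

From now on $n^{1/d}\le\lambda\le2n$ and $1\le z\le n^2$. A quantity is called
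\emph{negligible} if it is $O(n^{-N})$ for every $N$, uniformly in all other
data. Fix $\zeta\in C_c^\infty(B(0,25))$ with $\zeta=1$ on $B(0,24)$.

\begin{lemma}[Test functions]\label{lem:test}
Let $H$ be given by Lemma~\ref{lem:mult}, and put $\Phi=\overline FH$. There is a
Schwartz function $\phi$ with $S\phi=\Phi$ such that:
\begin{enumerate}[label=(\alph*)]
\item $\|\partial_t^r\phi\|_2^2\lesssim z^{2r}\lambda^{2r+d-1}\ell$;
\item every Schwartz seminorm of $(1-\zeta)\phi$ is negligible;
\item for each multi-index $\gamma$ there is $C_\gamma$, independent of $N$, with
\[
 |D^\gamma\Phi|+\bigl||D_v|^{2r+d-1}\Phi\bigr|
 \lesssim n^{C_\gamma}\mathbf1_{\{|u|\le1\}}\jb{\lambda\dist(v,I)}^{-N}.
\]
\end{enumerate}
Here $|D_v|$ is the Fourier multiplier $|\eta|$ in the variable $v$. Any two
pairs $(\phi,\Phi)$, $(\phi',\Phi')$ of this kind satisfy
\begin{equation}\label{eq:planch}
 \int\partial_t^r\phi\,\overline{\partial_t^r\phi'}
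 =(2\pi)^{1-d}\int\bigl(|D_v|^{2r+d-1}\Phi\bigr)\overline{\Phi'}.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: the spectrum.}
Write $\Phi=\sum_\nu\chi Z_\nu$, where $Z_\nu=w(v)e^{i\lambda v}H_\nu$, and put
$\lambda_\nu=|2\nu+1|\lambda$. The frequencies of $Z_\nu$ satisfy
\begin{equation}\label{eq:cone}
 |\eta-(2\nu+1)\lambda|\le\lambda/2,\qquad
 \tfrac12\lambda_\nu\le|\eta|\le\tfrac32\lambda_\nu,\qquad
 |\xi|\le\tfrac94\lambda_\nu.
\end{equation}
In particular $\eta$ has constant sign there, so
$|D_v|^aZ_\nu=(\mp i\partial_v)^aZ_\nu$ for integers $a\ge0$. Bernstein's
inequality, \eqref{eq:window}, and Lemma~\ref{lem:mult}(b) give
\begin{equation}\label{eq:Z}
 |D^\gamma Z_\nu|\lesssim\lambda_\nu^{|\gamma|}\|H_\nu\|_\infty
 \jb{\lambda\dist(v,I)}^{-N},\qquad
 \sum_\nu\lambda_\nu^a\|H_\nu\|_\infty\lesssim z(z\lambda)^a.
\end{equation}
This proves (c) and shows that $\Phi$ is Schwartz.

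\textbf{Step 2: inversion.}
Let $\widetilde\Phi(u,\eta)$ be the Fourier transform of $\Phi$ in $v$. It is
supported in $\{|u|\le1,\ |\eta|\ge\lambda/2\}$. Therefore
$\widehat\phi(\eta,\xi)=\widetilde\Phi(-\xi/\eta,\eta)$, extended by zero to
$\eta=0$, defines a Schwartz function. The Fourier transform of $S\phi$ in $v$ is
$\widehat\phi(\eta,-\eta u)$, so $S\phi=\Phi$. The substitution $\xi=-\eta u$ in
the Plancherel and inversion formulas gives \eqref{eq:planch} and
\begin{equation}\label{eq:inv}
 \phi=(2\pi)^{1-d}S^*|D_v|^{d-1}\Phi
 =(2\pi)^{1-d}\sum_\nu(\mp i\partial_t)^{d-1}S^*(\chi Z_\nu).
\end{equation}
The $\eta$-intervals in \eqref{eq:cone} are disjoint. Hence
Lemma~\ref{lem:mult}(c) yields
\[
 \|\partial_t^r\phi\|_2^2\lesssim\sum_\nu\lambda_\nu^{2r+d-1}\|\chi wH_\nu\|_2^2
 \lesssim\lambda^{2r+d-1}z^{2r}\int w^2,
\]
and (a) follows from \eqref{eq:window}.

\textbf{Step 3: spatial localization.}
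By \eqref{eq:inv}, \eqref{eq:Z}, and $\lambda\ge n^{1/d}$, assertion (b) follows
once we prove
\begin{equation}\label{eq:far}
 |D^\gamma S^*(\chi Z_\nu)(x)|\lesssim
 \lambda_\nu^{|\gamma|}\|H_\nu\|_\infty(\lambda|x|)^{-N},\qquad|x|\ge24.
\end{equation}
For $\gamma=(\gamma_1,\gamma')$, the derivative on the left equals
\[
 \int(-u)^{\gamma'}\chi(u)X(u)\,du,\qquad
 X(u)=(\partial_v^{|\gamma|}Z_\nu)(u,t-u\cdot y).
\]
If $|t|\ge2|y|+4$, then $\dist(t-u\cdot y,I)\ge|t|/2\gtrsim|x|$ for $|u|\le1$,
and \eqref{eq:Z} gives \eqref{eq:far}.

Otherwise $|x|\ge24$ forces $|y|\ge9$, and $|y|\simeq|x|$. The frequencies of $X$
have the form $\xi-\eta y$. By \eqref{eq:cone} their length is at least
$\lambda_\nu(|y|/2-9/4)\ge\lambda|y|/4$. We may thus subtract from
$(-u)^{\gamma'}\chi$ its smooth frequency truncation to the ball of radius
$\lambda|y|/8$ without changing the integral. The remainder has $L^1$ norm
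$O((\lambda|y|)^{-N})$. Since
$\|X\|_\infty\lesssim\lambda_\nu^{|\gamma|}\|H_\nu\|_\infty$, this proves
\eqref{eq:far}.
\end{proof}

\section{Proof of the lower bounds and completion of the main theorem}
\label{sec:lp}

All lower bounds in this section allow arbitrary real biases. A fixed translation
and dilation changes the norms and the mass by bounded factors, so we may assume
that $B(0,56)\subset\Omega$.

\subsection{Several scales in disjoint strips}

\begin{theorem}[Multiscale lower bound]\label{thm:multi}
Let $n$ be sufficiently large. Let $\lambda_1,\dots,\lambda_J$ be distinct powers
of two in $[n^{1/d},2n]$, and let $1/\lambda_j\le\ell_j\le1/(4J)$. Put
$z_j=1+n/(J\ell_j\lambda_j^d)$. Then
\begin{equation}\label{eq:multi}
 E_{n,m}(\infty)\gtrsim\sqrt J\,
 \Bigl\|\bigl(z_j^r\lambda_j^\tau(\lambda_j\ell_j)^\alpha\bigr)_{j=1}^J
 \Bigr\|_{\ell^q}^{-1}.
\end{equation}
\end{theorem}

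\begin{proof}
\textbf{Step 1: the target.}
Let $I_j$ be the interval of length $\ell_j$ centered at $j/J$. Let $F_j$ and
$f_j=f_{\lambda_j,I_j}$ be the associated functions, and put
\[
 \Lambda_j=z_j^r\lambda_j^{r+(d-1)/2}\ell_j^{1/2},\qquad
 f=\sum_{j=1}^J\frac{\Lambda_j}{\ell_j}f_j.
\]
By Lemma~\ref{lem:target}, the Besov quasi-norm of $f$ is at most a constant
times the $\ell^q$ quasi-norm in \eqref{eq:multi}. Networks of width $n$ for the
real and imaginary parts of $f$ combine into an element of
$\Sigma_{2n}^{\mathbb C}$. It therefore suffices to show that
\begin{equation}\label{eq:goal}
 \|f-g\|_{H^m(\Omega)}\gtrsim\sqrt J\qquad\text{for all }
 g\in\Sigma_{2n}^{\mathbb C}.
\end{equation}
We have $J\lesssim L_n$, and $\Lambda_j^{\pm1}$ and $\ell_j^{-1}$ are bounded by
a fixed power of $n$. We may assume that $\|f-g\|_{H^m}\le\sqrt J$. Then
$\|g\|_{L^1(\Omega)}$ is also bounded by a fixed power of $n$.

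\textbf{Step 2: the test function.}
Let $E_j$ be the set of parameters $(u,v)$ of neurons of $g$ with
$|v-j/J|<1/(2J)$. These sets are disjoint, so at least $J/2$ indices satisfy
$\#E_j\le4n/J$. Call them good. For a good $j$, let $H^j$ be the multiplier of
Lemma~\ref{lem:mult} for $E_j$, $\lambda_j$, and $z=\lceil Kz_j\rceil$. By
\eqref{eq:window} and $|F_j|\le1$,
\begin{equation}\label{eq:diag}
 \int|F_j|^2H^j\ge\int_{[-\pi,\pi]^d}|F_j|^2-\int_{[-\pi,\pi]^d}(1-H^j)
 \ge c\ell_j-\frac{C\ell_j}K\ge\frac c2\ell_j
\end{equation}
once the constant $K$ is fixed large enough. Since $z_j\le1+n$, we have
$z\le n^2$ for large $n$. Let $\Phi_j=\overline{F_j}H^j$ and $\phi_j$ be as in
Lemma~\ref{lem:test}, and put
\[
 \phi=\sum_{j\text{ good}}\Lambda_j^{-1}\phi_j.
\]

\textbf{Step 3: its norm and its action on the target.}
The intervals $I_j$ are separated by at least $3/(4J)$, and
$\lambda_j/J\gtrsim n^{1/(2d)}$. By \eqref{eq:window},
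Lemma~\ref{lem:test}(c), and \eqref{eq:planch}, both $\int F_{j'}\Phi_j$ and
$\int\partial_t^r\phi_j\,\overline{\partial_t^r\phi_{j'}}$ are negligible for
$j\ne j'$. Moreover $\int(\partial_t^{k+1}f_{j'})\phi_j=\int F_{j'}\Phi_j$. By
Lemma~\ref{lem:test}(b), inserting $\zeta$ has a negligible effect. Thus
Lemma~\ref{lem:test}(a) and \eqref{eq:diag} give
\begin{equation}\label{eq:signal}
 \|\partial_t^r(\zeta\phi)\|_2\lesssim\sqrt J,\qquad
 \operatorname{Re}\langle\partial_t^{k+1}f,\zeta\phi\rangle\gtrsim J.
\end{equation}

\textbf{Step 4: its action on the network.}
Fix a good $j$. Let $\varrho(v)$ be a smooth cutoff supported in
$\{|v-j/J|<1/(2J)\}$, equal to one for $|v-j/J|\le1/(4J)$, and with
$|\varrho^{(a)}|\lesssim J^a$. Define
\[
 \Xi(\omega,b)=|\omega_1|^{-1}\varrho(v)\Phi_j(u,v),\qquad
 \Theta=k!\,\omega_1^{k+1}\bigl(\mathcal R(\zeta\phi_j)-\Xi\bigr),
\]
with $\Xi=0$ where $\omega_1=0$. The function $\Xi$ is smooth, even, and
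supported in $\{|\omega_1|\ge2^{-1/2},\ |b|\le2\}$. It vanishes at every neuron
of $g$, because $\Phi_j=0$ on $E_j$ and $\varrho=0$ at all other parameters. By
\eqref{eq:pair},
\[
 \langle\partial_t^{k+1}g,\zeta\phi_j\rangle=\sum_ia_i\Theta(\omega_i,b_i).
\]
The function $\Theta$ satisfies the hypotheses of Lemma~\ref{lem:weights} with
$R=25$. Furthermore,
\[
 \mathcal R(\zeta\phi_j)-\Xi
 =|\omega_1|^{-1}(1-\varrho)\Phi_j-\mathcal R\bigl((1-\zeta)\phi_j\bigr).
\]
On the support of $1-\varrho$ we have $\dist(v,I_j)\ge1/(8J)$. The two terms on
the right are therefore negligible in $C^{k+1}(\{|b|\le25\})$, by
Lemma~\ref{lem:test}(c) and (b), respectively. Lemma~\ref{lem:weights} and
Step~1 now show that $\langle\partial_t^{k+1}g,\zeta\phi\rangle$ is negligible.

Combining this with \eqref{eq:signal} and integrating by parts $r$ times gives
\[
 J\lesssim|\langle\partial_t^{k+1}(f-g),\zeta\phi\rangle|
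 \le\|\partial_t^m(f-g)\|_{L^2(\Omega)}\|\partial_t^r(\zeta\phi)\|_2
 \lesssim\sqrt J\,\|f-g\|_{H^m(\Omega)}.
\]
This is \eqref{eq:goal}.
\end{proof}

Different choices of the tube lengths produce the different regimes.

\begin{theorem}[Lower bounds without a budget]\label{thm:lower}
Let $0<p\le1$, $0<q\le\infty$, and $\tau>0$. Then
$E_{n,m}(\infty)\gtrsim n^{-\Gamma}$. If $A=\alpha$ or $A=r$, then also
\[
 E_{n,m}(\infty)\gtrsim n^{-A}L_n^{A+1/2-1/q}.
\]
\end{theorem}

\begin{proof}
By monotonicity in $n$ it suffices to treat large $n$.

\textbf{Step 1: one scale.}
Take $J=1$ in \eqref{eq:multi}. The choice
$n^{1/(d-1)}\le\lambda_1<2n^{1/(d-1)}$, $\ell_1=1/\lambda_1$ gives $n^{-A}$. The
choice $n^{1/d}\le\lambda_1<2n^{1/d}$, $\ell_1=1/4$ gives $n^{-G}$. In both cases
$z_1\le2$.

The bound $n^{-r}$ is the classical saturation argument. Take $f=t^{k+1}$ and
fix $|y|\le1$. The function $g(\cdot,y)$ is a polynomial of degree at most $k$ on
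at least $n$ of the $2n$ equal subintervals of $[0,1]$. On each of them
$\partial_t^m(f-g)$ has degree $r$ and a fixed nonzero leading coefficient, so
its squared $L^2$ norm is at least $cn^{-2r-1}$. Sum over these intervals and
integrate in $y$.

\textbf{Step 2: many scales.}
Fix $1/d<a_1<a_2<1/(d-1)$, and let $\lambda_1,\dots,\lambda_J$ be all powers of
two in $[n^{a_1},n^{a_2}]$. Then $J\simeq L_n$, and for large $n$,
\[
 \lambda_j^{d-1}\le n/J,\qquad\lambda_j^d\ge4n,\qquad\lambda_j\ge4J.
\]
If $A=\alpha$, take $\ell_j=n/(J\lambda_j^d)$. These lengths are admissible,
$z_j=2$, and
\[
 \lambda_j^\tau(\lambda_j\ell_j)^\alpha=(\lambda_j^d\ell_j)^A=(n/J)^A.
\]
If $A=r$, take $\ell_j=1/\lambda_j$. Then $z_j\simeq n/(J\lambda_j^{d-1})$ and
$\tau=(d-1)r$, so $z_j^r\lambda_j^\tau\simeq(n/J)^A$. In either case
\eqref{eq:multi} gives the lower bound $J^{1/2-1/q}(n/J)^{-A}$.
\end{proof}

\subsection{The obstruction from the budget}

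The remaining bounds use rescaled bumps, in the spirit of the sharpness argument
of \cite{LW}.

\begin{proposition}[Lower bounds independent of the width]\label{prop:budget}
Let $0<p\le1$, $\tau>0$, and $1\le M<\infty$. If $s<s_0$, then
$E_{n,m}(M)\gtrsim M^{-\tau/(s_0-s)}$. If $s=s_0$ and $q>1$, then
$E_{n,m}(M)\gtrsim e^{-c_1M^{q'}}$.
\end{proposition}

\begin{proof}
Fix a real $0\ne\varphi_0\in C_c^\infty(B(0,1))$ and put
$\varphi=\partial_t^{k+1}\varphi_0$. For $j\ge0$ and $|x_j|\le1$ let
\[
 f_j=2^{-j(s-d/p)}\varphi(2^j(x-x_j)),\qquad
 \phi_j=2^{j(k+d)}\varphi(2^j(x-x_j)).
\]
The $f_j$ are fixed multiples of smooth Besov atoms. Since $s>d(1/p-1)$, no
moment condition is required, and the atomic synthesis theorem \cite{FJ} gives
$\|\sum_jc_jf_j\|_{B^s_{p,q}}\lesssim\|(c_j)\|_{\ell^q}$. Scaling and $m$
integrations by parts give
\[
 \int f_j\phi_j=2^{j(s_0-s)}\|\varphi\|_2^2,\qquad
 \Bigl|\int v\phi_j\Bigr|\lesssim2^{j(\tau+s_0-s)}\|v\|_{H^m(\Omega)}
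 \quad(v\in H^m(\Omega)).
\]
By \eqref{eq:pair}, $\int\sigma_k(\omega\cdot x-b)\phi_j\,dx$ is uniformly
bounded, and it vanishes unless the hyperplane meets $B(x_j,2^{-j})$. Let $g$
have mass at most $M$.

If $s<s_0$, choose $j$ so that $2^{j(s_0-s)}\simeq M$ with a sufficiently large
constant. Then $\int(f_j-g)\phi_j\gtrsim2^{j(s_0-s)}$, and hence
$\|f_j-g\|_{H^m}\gtrsim2^{-j\tau}\simeq M^{-\tau/(s_0-s)}$.

If $s=s_0$ and $q>1$, put $x(t)=d^{-1}(t,t^2,\dots,t^d)$ and $x_j=x(j/J-1)$ for
$J<j\le2J$. For large $J$ the balls $B(x_j,2^{-j})$ are disjoint, and no
hyperplane meets $d+1$ of them. Otherwise the polynomial $\omega\cdot x(t)-b$
would have modulus at most $2^{-J}$ at $d+1$ points of $[0,1]$ separated by
$1/J$. By Lagrange interpolation its coefficients would be $O(J^d2^{-J})$,
contradicting $|\omega|=1$. The function $f=J^{-1/q}\sum_{J<j\le2J}f_j$ has
bounded Besov quasi-norm, and
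\[
 \int(f-g)\sum_{J<j\le2J}\phi_j\ge J^{1/q'}\|\varphi\|_2^2-CM.
\]
For a suitable $J\simeq M^{q'}$ the right-hand side is at least one. Therefore
$\|f-g\|_{H^m}\gtrsim2^{-2J\tau}$.
\end{proof}

\subsection{Completion of the proof of the main theorem}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:general}]
On the critical line,
\begin{equation}\label{eq:crit}
 r-A=\frac{(d-2)\beta}{d-1},\qquad\alpha-A=\frac1p-\frac1{p_\ast}.
\end{equation}
Since $A$ increases with $s$, the inequality $r<A$ forces $s>s_0$.
Theorem~\ref{thm:general} now follows from Theorems~\ref{thm:upper}
and~\ref{thm:lower}, Proposition~\ref{prop:budget}, and the inequality
$E_{n,m}(M)\ge E_{n,m}(\infty)$.

For Theorem~\ref{thm:main} we apply part (a) and read off $\mathcal E_n$ from
\eqref{eq:crit}. If $p>p_\ast$, then $\alpha<G<A\le r$, so $\Gamma=G$ and
$\kappa=0$. If $p\le p_\ast$, then $\Gamma=A$, and $A=\min\{\alpha,r\}$ holds
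precisely when $p=p_\ast$ or $d=2$. In those cases
$\kappa=(A+1/2-1/q)_+=\kappa_\ast$, and otherwise $\kappa=0$.
\end{proof}

\section*{Conclusion}

For $0<p,q\le1$, the critical Besov ball has a known exact approximation order in
every dimension $d\ge2$, and unbounded weights do not improve it. A logarithm
appears only when many scales are equally expensive. This happens at $p=p_\ast$
in all dimensions and, through spline saturation, for all $p\le p_\ast$ in the
plane. Below the critical line, the limitations imposed by the width and by the
budget add. Above it, the power of the logarithm on the segment $G=r<A$ is not
settled here.

\end{document}
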